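# Adaptive Preferences: Menu Selection with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommendation system that shows menus to a user whose preferences are an unknown Lipschitz function of their past choices. Rewards are adversarial, and only the reward of the chosen item is seen. Agarwal and Brown obtained regret $\tilde O(T^{3/4})$ for a user who never forgets and asked for the optimal rate. We show that it is $\sqrt T$ up to logarithms, with or without their diversity constraint. For a user with memory horizon $H$, we improve the known bound $\tilde O(T/H^{1/4})$ to $\tilde O(\sqrt T+T/H)$. The first term is necessary for fixed reward sequences. The second is necessary for adaptive rewards and large menus. The proofs compare the system with the benchmark one step at a time from the same memory state, and use the menus to make the memory track a martingale.

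**Keywords:** Multi-armed Bandits, Adaptive Preferences, Preference Shaping, Minimax Regret

## I. Introduction

Streaming services and online stores usually show a short menu and let the user pick from it. What the user picks changes what they will like later. A menu therefore earns a reward now and also alters the choices that later menus can induce.

Agarwal and Brown [2] model this as an adversarial bandit problem. The user's preferences depend on a *memory vector*, the empirical distribution of past choices. The system competes with the best distribution of choices that can be induced from every memory vector. They prove regret $\tilde O(T^{3/4})$ and list the optimal rate as an open problem [2, Sec. 5]. Their follow-up [3] lets the user forget over a horizon $H=T^c$ and proves regret $\tilde O(T^{1-c/4})$. Both algorithms estimate the preferences and then aim at a target distribution, so they pay for the estimation error in every round.

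Our view of the memory as a steered urn comes from the influencing bandits of Nadkarni, Manjunath and Moharir [1]. They track preferences by an urn that the recommendations steer, and they measure regret one step at a time, with both policies acting on *the same urn composition*. Here a similar comparison turns a fixed benchmark into a sequence of menu distributions that moves only as fast as the urn. Regret is then governed by the motion of the urn, and the system can shape that motion.

We obtain the following results.

- An explicit algorithm with regret $\tilde O(\sqrt T+T/\sqrt H)$ that never estimates the preferences. This is optimal for a user who does not forget. [Section V-A]
- A policy with regret $\tilde O(\sqrt T+T/H)$ and polynomial dependence on the number of items. Its existence follows from minimax duality. [Section V-B]
- Lower bounds for both terms. [Section VI]
- The same regret under the diversity constraint of [2]. [Section VII]

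Ignoring logarithms, the rates compare as follows.

| Memory | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| No forgetting | $T^{3/4}$ | $T^{1/2}$ | $T^{1/2}$ |
| $H=T^c$, $\frac12\le c\le1$ | $T^{1-c/4}$ | $T^{1/2}$ | $T^{1/2}$ |
| $H=T^c$, $0<c<\frac12$ | $T^{1-c/4}$ | $T^{1-c}$ | $T^{1-c}$ (adaptive rewards, large menus) |

Section II reviews earlier work, Section III sets up the model, and Section VIII says what remains open. The proofs are in the appendix.

## II. Related Work

The closest work is [2], [3], which introduced the model and the benchmark. In [2] the preferences belong to a "locally learnable" class, and two other natural benchmarks are shown to force linear regret. We use the Lipschitz class of [3], which covers the polynomial and sparse Fourier examples of [2]. Brown, Papadimitriou and Roughgarden [4] place the problem in a nonlinear control framework. That framework gives $O(\sqrt T)$ regret with fully observed losses and $O(T^{3/4})$ with bandit feedback.

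From [1] we take the idea of steering the urn. We also share with it the one-step comparison, the view of the urn as a stochastic approximation scheme, and the common treatment of decreasing and constant influence. That paper has stochastic rewards and no menus, and its objective is the share of one user type.

Our first algorithm is a version of EXP3.S [5], analysed by the path-length method of [6]. What is new there is the comparator to which it is applied.

The second policy builds on the information-theoretic analysis of Russo and Van Roy [7] and its combination with minimax duality in [8], [9]. Min and Russo [10] extend that analysis to non-stationary bandits, and Gouverneur et al. [11] combine it with chaining over the action space. We chain over time scales, along a path that the policy itself controls.

## III. Model and Preliminaries

There are $n$ items. A *menu* is a set of $k$ items, where $2\le k<n$. The user has a memory vector $v_t$ in the simplex $\Delta\subset\mathbb R^n$ and unknown *scores* $f_i:\Delta\to[\lambda,1]$, where $\lambda>0$. Each score is $L$-Lipschitz in the $\ell_1$ norm. In round $t=1,\dots,T$ the system shows a menu $K_t$, and the user chooses $I_t=i\in K_t$ with probability $f_i(v_t)/\sum_{j\in K_t}f_j(v_t)$.

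**Reward Structure.** Before each round, an adversary who knows $f$ picks $r_t\in[0,1]^n$. The system sees only $I_t$ and $r_t(I_t)$. The adversary is *oblivious* if the rewards are fixed in advance. It is *adaptive* if $r_t$ may be a function of the earlier menus and choices.

**Memory Dynamics.** For a known $\gamma\in[0,1]$ and a known $v_1$,
$$v_{t+1}=v_t+\alpha_t(e_{I_t}-v_t),\qquad \alpha_t=(1+\gamma+\dots+\gamma^{t-1})^{-1},\tag{1}$$
where $e_i$ is the $i$th unit vector. The memory horizon is $H=1/(1-\gamma)$. There are two cases, parallel to the two urn models of [1].

1. *Decreasing influence* ($\gamma=1$, $H=\infty$). The memory is the composition of an urn that gains one ball per round.
2. *Constant influence* ($\gamma<1$). The step size $\alpha_t$ decreases to $1/H$.

In both cases $\alpha_t=1-\gamma+\gamma^t\alpha_t\le 1/H+1/t$.

**Definition 1 (Benchmark).** A distribution $x\in\Delta$ is *realizable at* $v$ if some distribution over menus makes a user with memory $v$ choose according to $x$. The set $\mathrm{EIRD}(f)$ consists of the distributions realizable at every $v$. We assume that it is nonempty.

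**Definition 2 (Regret).** The regret of a policy is
$$R_T=\sup_{x\in\mathrm{EIRD}(f)}\ \sum_{t=1}^T\mathsf E\big[r_t\cdot x-r_t(I_t)\big].$$

**Remark.** For an oblivious adversary this is the regret of [3]. The $t$th term compares the policy with a menu distribution that realizes $x$ at the policy's own memory $v_t$. It is thus a one-step regret in the sense of [1].

All our upper bounds hold against adaptive adversaries. We take $T\ge3$ and write $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide factors bounded by a fixed polynomial in $n$, $1/\lambda$ and $L$. The symbol $\tilde O$ hides logarithms and all dependence on these parameters.

## IV. Menu Selection with Known Scores

Suppose that a menu distribution $y$ includes each item $i$ with probability $\mu_i$. Reweighting it by total score gives a simple choice law:
$$z_K\propto y_K\sum_{j\in K}f_j\quad\Longrightarrow\quad \mathsf P(I=i)=\frac{\mu_if_i}{\sum_j\mu_jf_j}.\tag{2}$$
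Define the convex cone $\mathcal C=\{u\ge0: ku_i\le\|u\|_1\text{ for all }i\}$.

**Lemma 1.**

(a) $x$ is realizable at $v$ if and only if $(x_i/f_i(v))_i\in\mathcal C$.

(b) For $x\in\mathrm{EIRD}(f)$ there are menu distributions $z(x,v)$ realizing $x$ at $v$ such that $\|z(x,v)-z(x,v')\|_1\lesssim\|v-v'\|_1$.

(c) Let $u\in\mathcal C\setminus\{0\}$, let $\mu=ku/\|u\|_1$, and let $a$ maximize $\mu_a$. There is a menu distribution $y^u$ with inclusion probabilities $\mu$ that shows $a$ and $j$ together with probability at least $\mu_j/n^2$, for every $j$.

Part (a) is due to [3]. Part (b) gives a slowly moving comparator. Part (c) lets the system compare the scores of all the items it uses without separate exploration.

## V. Menu Selection with Unknown Scores

### A. The Fixed-Share Algorithm

Let $M=\binom nk$, $\Lambda=\log(MT)$, $P=1+\log T+T/H$ and $\eta=\sqrt{\Lambda P/(MT)}$.

**Algorithm 1.** Let $q_1$ be uniform over menus. In round $t$:

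1. Show $K_t\sim q_t$.
2. Set $\hat\ell_t(K)=(1-r_t(I_t))\,\mathbb 1\{K=K_t\}/q_t(K)$.
3. Update
$$q_{t+1}(K)=\Big(1-\frac1T\Big)\frac{q_t(K)e^{-\eta\hat\ell_t(K)}}{\sum_{K'}q_t(K')e^{-\eta\hat\ell_t(K')}}+\frac1{MT}.$$

**Theorem 1.** Algorithm 1 has $R_T\lesssim\sqrt{M\Lambda TP}$. In particular, for $\gamma=1$ it has $R_T\lesssim\sqrt{MT}\,\log(MT)$.

The quantity $P$ bounds the length of the urn's path up to a constant. It is logarithmic under decreasing influence, but large under constant influence.

### B. The Posterior Shaping Policy

The next result replaces the length of the path by its quadratic variation, which the system can keep at $\tilde O(1+T/H^2)$ on every time scale.

**Theorem 2.** For all $n,k,\lambda,L,\gamma,T$ there is a policy that satisfies, for all scores and all adaptive adversaries,
$$R_T\lesssim\Big(\sqrt T+\frac TH\Big)\log^2T.$$

By minimax duality it suffices to solve a Bayesian problem. A *scenario* $\omega$ consists of scores $f$, an adversary, and a benchmark $X\in\mathrm{EIRD}(f)$. Fix a finitely supported prior on scenarios. The system replaces its observed reward by a bit $W_t\sim\mathrm{Bernoulli}(r_t(I_t))$. We write $\mathsf E_t$, $\mathsf P_t$ and $\mathrm{Cov}_t$ for conditioning on the history $(K_\tau,I_\tau,W_\tau)_{\tau<t}$.

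**Algorithm 2.** In round $t$:

1. Set $x^t=\mathsf E_tX$ and let $b$ be its largest coordinate's index.
2. With $g_i=f_b(v_t)/f_i(v_t)$, set $\hat g_i=\mathsf E_tg_i$ and $u_i=\mathsf E_t[X_ig_i]$.
3. Show $K$ with probability $z_K\propto y^u_K\sum_{j\in K}1/\hat g_j$.

Step 3 is well defined because $u\in\mathcal C$, by Lemma 1(a) and convexity. The user's choice has law close to $x^t$, so the urn tracks the bounded martingale $x^t$.

Within a round, write $x=x^t$. Items with $x_i=0$ are not shown and have $X_i=0$ almost surely, so we omit them from sums. Put $d=g-\hat g$, $m_{ij}=\min\{1,x_j/x_i\}$, $O_i=W_t\mathbb 1\{I_t=i\}$ and $\psi_{jl}=f_l/f_j$. Define
$$h_t(U)=\Big(\mathsf E_t\big(\sqrt{\mathsf E_{t+1}U}-\sqrt{\mathsf E_tU}\big)^2\Big)^{1/2},\qquad h_t=\sum_ih_t(X_i),$$
$$V_t=\sum_{i,j}m_{ij}\,\mathsf E_t\big[(X_i+x_i)d_j^2\big],\qquad \Gamma_t=\sum_{i,j,l}\frac{|\mathrm{Cov}_t(O_i,X_i\psi_{jl}(v_t))|}{x_i}.$$
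Here $h_t$ measures what is learned about the benchmark, and $V_t$ is a weighted *squared* error in the scores. The term $\Gamma_t$ measures how the rewards correlate with the unknowns.

**Lemma 2.** Under Algorithm 2, the one-step regret $\rho_t=\mathsf E_t[r_t\cdot X-r_t(I_t)]$ and the steering error $\varepsilon_t=\mathsf E_te_{I_t}-x^t$ satisfy
$$\rho_t\lesssim h_t+V_t+\Gamma_t,\qquad \|\varepsilon_t\|_1\lesssim\min\{\sqrt{V_t},\ h_t+V_t\}.$$

For the next two lemmas, fix a round $s\ge\sqrt T$ and a possible history before it. Run Algorithm 2 from round $s$ on, and condition all expectations on that history. Let $\bar\alpha=T^{-1/2}+1/H$, so that $\alpha_t\le\bar\alpha$ for $t\ge s$. Let
$$Q=\max\sum_j\mathsf E\|v_{t_j}-v_{t_{j-1}}\|^2,$$
where the maximum is over deterministic times $s\le t_0<t_1<\dots\le T$.

**Lemma 3.** $\sum_{t=s}^T\mathsf E(h_t+\Gamma_t)\lesssim\sqrt{T(1+Q)}\,\log T$.

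**Lemma 4.** $\sum_{t=s}^T\mathsf EV_t\lesssim T\bar\alpha\log^2T$ and $Q\lesssim T\bar\alpha^2\log^2T$.

Lemma 4 closes a feedback loop. Errors in the scores move the urn, and a moving urn makes old estimates stale. On blocks whose length is a small fraction of $1/\bar\alpha$, this loop is a contraction for any value of $L$.

## VI. Limits of Menu Selection

**Theorem 3.** Fix $n>k\ge2$, $\lambda<1$ and $L>0$.

(a) For every $\gamma$, every policy has $R_T=\Omega(\sqrt T)$ for some scores and some oblivious adversary.

(b) Let $H=T^c$ with $0<c<1$, and let $k>\max\{160^2,5/c\}$. For large $T$, every policy has $R_T=\Omega(T/H)$ for some scores and some adaptive adversary.

The constants depend only on $n$, $k$ and $L$.

For these menu sizes, the minimax exponent against adaptive adversaries is therefore exactly $\max\{1/2,\,1-c\}$. In the instance for (b), the user's own randomness keeps carrying the memory to points where the scores have not been seen. The system can prevent this only by showing poor menus.

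## VII. Extension to Diversity Constraints

In [2] the empirical distribution of choices must also have high entropy. We allow any known closed convex constraint set $\mathcal D\subseteq\Delta$.

**Theorem 4.** There is a policy with the following guarantees whenever $\mathrm{EIRD}(f)\cap\mathcal D\ne\emptyset$.

1. Its regret against $\mathrm{EIRD}(f)\cap\mathcal D$ is $O((\sqrt T+T/H)\log^2T)$.
2. With probability at least $1-1/T$, the distribution $\frac1T\sum_te_{I_t}$ is within $\ell_1$ distance $O((T^{-1/2}+1/H)\log^3T)$ of $\mathcal D$.

For $\gamma=1$, this improves the regret in [2] from $\tilde O(T^{3/4})$ to $\tilde O(\sqrt T)$, and the constraint violation from $O(T^{-1/4})$ to $\tilde O(T^{-1/2})$. Theorem 3(a) still holds whenever $\mathcal D$ contains a neighbourhood of the uniform distribution.

## VIII. Concluding Remarks

We have determined the optimal rate asked for in [2], for Lipschitz preferences. The same rate $\sqrt T$ holds for every memory horizon $H\ge\sqrt T$.

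Three questions remain. First, our $T/H$ lower bound needs an adaptive adversary and large menus. Without these, we only place the exponent for $c<1/2$ between $1/2$ and $1-c$. Second, Algorithm 1 enumerates all menus, and Theorems 2 and 4 are existence results. We do not know an algorithm with these rates whose running time is polynomial in $n$ and $k$. Third, we have not optimized the dependence on $n$, $k$, $\lambda$ and $L$.

## Appendix

### A. Proof of Lemma 1

We use systematic sampling [12]. Let $\mu\in[0,1]^n$ have sum $k$ and partial sums $s_i$. Draw $U$ uniformly from $[0,1)$, and include item $i$ if $[s_{i-1},s_i)$ meets $U+\mathbb Z$. This defines a menu distribution $y(\mu)$ with inclusion probabilities $\mu$.

For a common $U$, the menus for $\mu$ and $\mu'$ differ only if a point of $U+\mathbb Z$ lies between some $s_i$ and $s_i'$. Hence $\|y(\mu)-y(\mu')\|_1\le2n\|\mu-\mu'\|_1$.

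(a) If $z$ realizes $x$, then
$$(x_i/f_i)_i=\sum_K\frac{z_K}{\sum_{j\in K}f_j}\,\mathbf 1_K\in\mathcal C.$$
Conversely, take $\mu_i\propto x_i/f_i$ with sum $k$, and apply (2) to $y(\mu)$.

(b) Use the construction just given. Since $\sum_ix_i/f_i\ge1$, the vector $\mu$ is $O(1)$-Lipschitz in $v$, and so is $y(\mu)$. The weights in (2) are $kL$-Lipschitz and lie in $[k\lambda,k]$, so reweighting preserves this.

(c) For $j\ne a$, let $K^j$ consist of $j$ and the $k-1$ other items with largest $\mu$, with $a$ among them. Put $\delta=\mu_j/n$.

The items other than $j$ have total mass at least $k-1$, and the largest $k-2$ of them have total mass at most $k-2$. So $\mu_l\ge1/n\ge\delta$ for $l\in K^j\setminus\{j\}$. For $l\notin K^j$ we have $k\mu_l\le k-\mu_j$, so $\mu_l\le1-\delta$.

Thus $\mu'=(\mu-\delta\mathbf 1_{K^j})/(1-\delta)$ lies in $[0,1]^n$ and has sum $k$. Show $K^j$ with probability $\delta$, and otherwise sample from $y(\mu')$. Averaging these distributions over $j\neq a$ gives $y^u$. ∎

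### B. Proof of Theorem 1

Fix $x\in\mathrm{EIRD}(f)$ and let $z_t=z(x,v_t)$. By Lemma 1(b) and (1), $\sum_t\|z_{t+1}-z_t\|_1\lesssim\sum_t\alpha_t\le P$.

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\log(1-1/T)\ge-2/T$, the update gives
$$\eta(q_t-z_t)\cdot\hat\ell_t\le z_t\cdot(\log q_{t+1}-\log q_t)+\frac2T+\frac{\eta^2}2\,q_t\cdot\hat\ell_t^{\,2}.$$
Every coordinate of $\log q_t$ lies in $[-\Lambda,0]$. Summation by parts therefore bounds the sum over $t$ of the first term on the right by $\Lambda(1+\sum_t\|z_{t+1}-z_t\|_1)\lesssim\Lambda P$.

The vectors $z_t$ and $r_t$ are determined before $K_t$ is drawn, and $z_t$ realizes $x$ at $v_t$. So $\mathsf E[(q_t-z_t)\cdot\hat\ell_t]=\mathsf E[r_t\cdot x-r_t(I_t)]$. Also $\mathsf E[q_t\cdot\hat\ell_t^{\,2}]\le M$. Hence $R_T\lesssim\Lambda P/\eta+\eta MT$, which is the claim. ∎

### C. An information inequality

**Lemma 5.** Let $0\le U\le X_i$ be determined by $\omega$ and the history before round $\sigma$.

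(a) $\sum_{t\ge\sigma}\mathsf E_\sigma h_t(U)^2\le1$.

(b) Let $t\ge\sigma$, and let $Z$ be a function of the history through round $t$. Suppose $\mathsf E_t[Z^2\mid\omega]\le\nu$, where $\nu$ is known before round $t$. Then $|\mathrm{Cov}_t(U,Z)|\le2\sqrt{\nu x_i}\,h_t(U)$.

*Proof.* Put $U_t=\mathsf E_tU$.

(a) We have $y\log(y/y')-y+y'\ge(\sqrt y-\sqrt{y'})^2$. So $h_t(U)^2$ is at most the conditional expected increase of $U_t\log U_t$, a quantity that stays in $[-1/e,0]$.

(b) The covariance equals $\mathsf E_t[Z(U_{t+1}-U_t)]$. By Cauchy–Schwarz, its square is at most $2h_t(U)^2\,\mathsf E_t[Z^2(U_{t+1}+U_t)]$. Finally, $\mathsf E_t[Z^2U_{t+1}]=\mathsf E_t[Z^2U]\le\nu x_i$ and $\mathsf E_t[Z^2U_t]\le\nu x_i$. ∎

### D. Proof of Lemma 2

Fix the round, and let $a$ be the item of Lemma 1(c). Let $\pi_{ij}=\mathsf P_t(i,j\in K_t)$. For $w\in[\lambda,1/\lambda]^n$ put
$$p_i(w)=\sum_{K\ni i}z_K\frac{1/w_i}{\sum_{j\in K}1/w_j}.$$
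Given $\omega$, the choice has law $p(g)$. By (2), the vector $\hat p=p(\hat g)$ is proportional to $(u_i/\hat g_i)_i$. Since $z_K\asymp y^u_K$ and $u_i\asymp x_i$,
$$p_i(w)\asymp x_i,\qquad \pi_{ij}\lesssim\min\{x_i,x_j\}=x_im_{ij},\qquad \pi_{aj}\gtrsim x_j.\tag{3}$$
Write $D_i=\sum_jm_{ij}d_j^2$, so that $V_t=\sum_i\mathsf E_t[(X_i+x_i)D_i]$. Note that $\mathsf E_td=0$, $d_b=0$ and $V_t\lesssim1$.

*Step 1: linearization.* The fraction multiplying $z_K$ in $p_i$ depends only on the coordinates in $K$. Its first and second derivatives are $O(1)$. By (3), $|\partial_jp_i|\lesssim x_im_{ij}$ and $|d^\top\nabla^2p_i\,d|\lesssim x_iD_i$ throughout $[\lambda,1/\lambda]^n$. With $J_i=\nabla p_i(\hat g)/\hat p_i$, we get $|J_{ij}|\lesssim m_{ij}$ and
$$\frac{p_i(g)}{\hat p_i}=1+J_i\cdot d+O(D_i),\qquad\frac{\hat p_i}{p_i(g)}=1-J_i\cdot d+O(D_i).\tag{4}$$
The second expansion uses $1/y=2-y+(y-1)^2/y$ at $y=p_i(g)/\hat p_i$, for which $y\asymp1$ and $(y-1)^2\lesssim D_i$.

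*Step 2: correlation between the benchmark and the scores.* We claim that
$$m_{ij}|\mathrm{Cov}_t(X_i,d_j)|\lesssim h_t+V_t.\tag{5}$$
Let $\theta_j=d_j/\hat g_j-d_a/\hat g_a$. For $j\ne a$, define the observable
$$Z_j=\mathbb 1\{a,j\in K_t\}\big(\hat g_a\mathbb 1\{I_t=a\}-\hat g_j\mathbb 1\{I_t=j\}\big)\sum_{l\in K_t}1/\hat g_l.$$
Then $\mathsf E_t[Z_j^2\mid\omega]\lesssim x_j$, and
$$\mathsf E_t[Z_j\mid\omega]=\sum_{K\ni a,j}z_K\Big(\frac{\hat g_a}{g_a}-\frac{\hat g_j}{g_j}\Big)\frac{\sum_{l\in K}1/\hat g_l}{\sum_{l\in K}1/g_l}=\pi_{aj}\theta_j+O(x_jD_j).$$
The last equality holds because the factor multiplying $z_K$ is $\theta_j+O(\sum_{l\in K}d_l^2)$. By (3) and Lemma 5(b),
$$|\mathrm{Cov}_t(X_i,\theta_j)|\lesssim\sqrt{x_i/x_j}\;h_t+\mathsf E_t[(X_i+x_i)D_j].$$
Now $m_{ij}\sqrt{x_i/x_j}\le1$. Also $m_{ij}m_{jl}\le m_{il}$, which gives $m_{ij}D_j\le D_i$. So $m_{ij}|\mathrm{Cov}_t(X_i,\theta_j)|\lesssim h_t+V_t$, and this is trivial for $j=a$. Since $d_j=\hat g_j(\theta_j-\theta_b)$ and $m_{ij}\le1=m_{ib}$, (5) follows.

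*Step 3: the steering error.* We have $u_i/\hat g_i=x_i+\mathrm{Cov}_t(X_i,d_i)/\hat g_i$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance from $x$. Therefore
$$\|\hat p-x\|_1\lesssim\sum_i|\mathsf E_t[X_id_i]|\lesssim\min\{\sqrt{V_t},\,h_t+V_t\},\tag{6}$$
by Cauchy–Schwarz and by (5), respectively. By (4), $\|\mathsf E_tp(g)-\hat p\|_1\lesssim V_t$. These two bounds prove the claim about $\varepsilon_t$.

*Step 4: the regret.* Since $\mathsf E_t[O_i\mid\omega]=r_t(i)p_i(g)\lesssim x_i$,
$$\rho_t=\sum_i\mathsf E_t\big[O_i\big(X_i/p_i(g)-1\big)\big].$$
By (4), replacing $X_i/p_i(g)$ with $Y_i=X_i(1-J_i\cdot d)/\hat p_i$ changes this sum by $O(V_t)$. Next,
$$\mathsf E_t[O_i(Y_i-1)]=\mathrm{Cov}_t(O_i,Y_i)+\frac{\mathsf E_tO_i}{\hat p_i}\Big(x_i-\hat p_i-\sum_jJ_{ij}\mathrm{Cov}_t(X_i,d_j)\Big).$$
The last term is $O(h_t+V_t)$ by (5) and (6). The variable $Y_i$ is a linear combination of $X_i=X_i\psi_{bb}(v_t)$ and the $X_ig_j=X_i\psi_{jb}(v_t)$, with known coefficients of size $O(1/x_i)$. So the terms $\mathrm{Cov}_t(O_i,Y_i)$ sum to $O(\Gamma_t)$. ∎

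### E. Proof of Lemma 3

Lemma 5(a) and Cauchy–Schwarz give $\sum_t\mathsf Eh_t\lesssim\sqrt T$.

Fix $i$ and one of the functions $\psi=\psi_{jl}$. It is bounded by $1/\lambda$ and is $O(1)$-Lipschitz. Apply Lemma 5 with $Z=O_i$ and $\nu=O(x_i)$. For $U$ and $\sigma$ as in that lemma, and any $m$,
$$\sum_{\sigma\le t<\sigma+m}\mathsf E_\sigma\frac{|\mathrm{Cov}_t(O_i,U)|}{x^t_i}\lesssim\sqrt m,\tag{7}$$
where terms with $x_i^t=0$ or $t>T$ count as zero.

Let $[t]_q=s+2^q\lfloor(t-s)/2^q\rfloor$. Then
$$\psi(v_t)=\psi(v_s)+\sum_{0\le q<\lceil\log_2T\rceil}\big(\psi(v_{[t]_q})-\psi(v_{[t]_{q+1}})\big).$$
By (7), the term $\psi(v_s)$ contributes $O(\sqrt T)$ to $\sum_t\mathsf E\Gamma_t$.

At level $q$, the at most $2^q$ rounds with $[t]_q=\sigma$ share one increment. It is either zero or $\psi(v_\sigma)-\psi(v_{\sigma-2^q})$. In the second case it is bounded by $\delta_\sigma=C\|v_\sigma-v_{\sigma-2^q}\|$ with $C=O(1)$, and $\delta_\sigma$ is known before round $\sigma$. Its product with $X_i$ is thus $\delta_\sigma(U^+-U^-)$, where $0\le U^\pm\le X_i$.

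By (7), these rounds contribute $O(2^{q/2}\,\mathsf E\delta_\sigma)$. There are at most $T/2^q$ such values of $\sigma$, and $\sum_\sigma\mathsf E\delta_\sigma^2\lesssim Q$. So each level contributes $O(\sqrt{TQ})$. Summing over the levels and over $i,j,l$ proves the lemma. ∎

### F. Proof of Lemma 4

Put $\mathcal V=\sum_{t=s}^T\mathsf EV_t$ and $\mathcal E=T\bar\alpha^2+\bar\alpha\mathcal V$. Note that $T\bar\alpha^2\ge1$. Cut $[s,T]$ into blocks of length $B\le T$, the last possibly shorter. For a block starting at $\sigma$, let $\delta_t=\max_{\sigma\le\tau\le t}\|v_\tau-v_\sigma\|$, and let $\delta$ be its value in the last round of the block.

*Step 1: a slow urn gives accurate scores.* Fix $t$ in the block and items $j\ne l$. Let $N_{jl}$ count the rounds in $[\sigma,t)$ that showed both items. Let $A_{jl}$ count those among them in which $j$ was chosen.

Condition on $\omega$. In each such round, $f_l(v_\tau)\mathbb 1\{I_\tau=j\}-f_j(v_\tau)\mathbb 1\{I_\tau=l\}$ has conditional mean zero, and $l$ is chosen with conditional probability at least $\lambda/k$. Apply Azuma's inequality, with a union bound over the pairs and the values of $N_{jl}$. Outside an event $F_t$ of probability $O(1/T)$,
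$$|f_l(v_t)A_{jl}-f_j(v_t)A_{lj}|\lesssim\sqrt{N_{jl}\log T}+N_{jl}\delta_t,\qquad A_{lj}\ge\frac\lambda kN_{jl}-2\sqrt{N_{jl}\log T}.$$

Clip $A_{jl}/A_{lj}$ to $[\lambda,1/\lambda]$, using the value $1$ if it is undefined. Outside $F_t$, the result is within $O(w_{jl})$ of $f_j(v_t)/f_l(v_t)$, where
$$w_{jl}^2=\frac{\log T}{N_{jl}+1}+\delta_t^2.$$
Indeed, this is trivial when $N_{jl}\le16(k/\lambda)^2\log T$, and otherwise $A_{lj}\ge\lambda N_{jl}/(2k)$. Set $w_{jj}=0$.

Since $g_j=(f_b/f_a)(f_a/f_j)$, the history determines a bounded $\tilde g_j$ with $|g_j-\tilde g_j|\lesssim w_{ab}+w_{aj}$ outside $F_t$. Therefore
$$d_j^2\le2(g_j-\tilde g_j)^2+2\mathsf E_t(g_j-\tilde g_j)^2\lesssim w_{ab}^2+w_{aj}^2+\mathbb 1_{F_t}+\mathsf P_t(F_t).$$
The widths $w_{jl}$ are known before round $t$. By (3), $x_im_{ij}\le x_j\lesssim\pi_{aj}$ and $1\le nx_b\lesssim\pi_{ab}$. Hence
$$V_t\lesssim\sum_{j\ne l}\pi_{jl}w_{jl}^2+\mathsf P_t(F_t).$$
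Within a block,
$$\mathsf E\sum_t\frac{\pi_{jl}}{N_{jl}+1}=\mathsf E\sum_t\frac{\mathbb 1\{j,l\in K_t\}}{N_{jl}+1}\le1+\log T.$$
Summing over blocks gives
$$\mathcal V\lesssim\frac TB\log^2T+B\sum_{\text{blocks}}\mathsf E\delta^2.\tag{8}$$

*Step 2: accurate scores give a slow urn.* Let $\xi_t=e_{I_t}-\mathsf E_te_{I_t}$, so that $\mathsf E_t\|\xi_t\|^2\le1$. Equation (1) becomes the stochastic approximation scheme
$$v_{t+1}-v_t=\alpha_t(x^t-v_t+\varepsilon_t+\xi_t).\tag{9}$$
Thus $v_{t+1}-x^{t+1}$ equals $(1-\alpha_t)(v_t-x^t)+\alpha_t\varepsilon_t$ plus the martingale difference $\alpha_t\xi_t-(x^{t+1}-x^t)$. For $\zeta_t=\mathsf E\|v_t-x^t\|^2$, orthogonality and convexity give
$$\zeta_{t+1}\le(1-\alpha_t)\zeta_t+\beta_t,\qquad\beta_t=\alpha_t\mathsf E\|\varepsilon_t\|^2+2\alpha_t^2+2\mathsf E\|x^{t+1}-x^t\|^2.\tag{10}$$

The martingale $x^t$ lies in $\Delta$, so its expected squared increments over disjoint intervals sum to at most $1$. Lemma 2 gives $\|\varepsilon_t\|^2\lesssim V_t$. Hence $\sum_t\beta_t\lesssim\mathcal E$. Summing (10) and using $\zeta_s\le2$ gives $\sum_t\alpha_t\zeta_t\lesssim\mathcal E$.

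Call $A=\sum_{\sigma\le t<\tau}\alpha_t$ the *weight* of the interval $[\sigma,\tau]$. By (9), Cauchy–Schwarz and Doob's inequality,
$$\mathsf E\max_{\sigma\le t\le\tau}\|v_t-v_\sigma\|^2\lesssim A\sum_{\sigma\le t<\tau}\alpha_t\big(\zeta_t+\mathsf E\|\varepsilon_t\|^2\big)+\sum_{\sigma\le t<\tau}\alpha_t^2.\tag{11}$$
In particular, $\sum_{\text{blocks}}\mathsf E\delta^2\lesssim B\bar\alpha\mathcal E+T\bar\alpha^2$.

*Step 3: closing the loop.* Substitute the last bound in (8). For some $C=O(1)$ with $C\ge1$, independent of $B$,
$$\mathcal V\le C\Big(\frac TB\log^2T+B(1+B\bar\alpha)T\bar\alpha^2+(B\bar\alpha)^2\mathcal V\Big).$$
Take $B=\lfloor1/(\bar\alpha\sqrt{2C})\rfloor$. If $B=0$, then $\mathcal V\lesssim T\lesssim T\bar\alpha$ directly. Otherwise $B\asymp1/\bar\alpha$ and $C(B\bar\alpha)^2\le1/2$. In both cases $\mathcal V\lesssim T\bar\alpha\log^2T$, and so $\mathcal E\lesssim T\bar\alpha^2\log^2T$.

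*Step 4: $Q\lesssim\mathcal E$.* Fix the times $t_j$. By (11), the intervals of weight at most $1$ contribute $O(\mathcal E)$ in total. Call the other intervals *heavy*. For a heavy interval $[\sigma,\tau]$, use
$$\mathsf E\|v_\tau-v_\sigma\|^2\le3\big(\zeta_\tau+\zeta_\sigma+\mathsf E\|x^\tau-x^\sigma\|^2\big).$$
The martingale terms sum to $O(1)$. With $\beta_{s-1}=2$, iterating (10) gives
$$\zeta_\tau\le\sum_{t=s-1}^{\tau-1}\beta_t\exp\Big(-\sum_{t<t'<\tau}\alpha_{t'}\Big).$$
Successive right endpoints of heavy intervals are separated by weight more than $1$, and so are successive left endpoints. In the sum of $\zeta$ over all these endpoints, each $\beta_t$ therefore has coefficient at most $2\sum_{j\ge0}e^{-j}$. That sum is $O(\mathcal E)$. ∎

### G. Proof of Theorem 2

Take $s=\lceil\sqrt T\rceil$. The earlier rounds cost at most $\sqrt T$. By Lemmas 2–4, for every finitely supported prior,
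$$\sum_{t=1}^T\mathsf E\rho_t\lesssim T\bar\alpha\log^2T=(\sqrt T+T/H)\log^2T.$$

We use the minimax theorem [13] in the following form. If $\Pi$ is finite and $\Phi$ is a bounded function on $\Pi\times\Omega$, then
$$\min_{q}\sup_{\omega\in\Omega}\mathsf E_{\pi\sim q}\Phi(\pi,\omega)=\sup_{\nu}\min_{\pi\in\Pi}\mathsf E_{\omega\sim\nu}\Phi(\pi,\omega).$$
Here $q$ ranges over distributions on $\Pi$, and $\nu$ over finitely supported distributions on $\Omega$.

Let $\Pi$ be the finite set of deterministic policies that read only menus, choices and the bits $W_t$. Let $\Phi(\pi,\omega)$ be the expected regret of $\pi$ against $X$ in scenario $\omega$. Algorithm 2 is a mixture of policies in $\Pi$, so the right side obeys the bound above. The minimizing $q$ is the required policy. ∎

### H. Proof of Theorem 3

**(a)** Let $f\equiv1$, so that $\mathrm{EIRD}(f)=\{x\in\Delta:x_i\le1/k\}$. Draw all rewards as independent fair bits. Every policy earns $T/2$ in expectation.

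For a small fixed $\delta>0$, the two points $\frac1n\mathbf 1\pm\delta(e_1-e_2)$ lie in $\mathrm{EIRD}(f)$. The better of them earns, in expectation,
$$T/2+\delta\,\mathsf E\Big|\sum_t\big(r_t(1)-r_t(2)\big)\Big|=T/2+\Omega(\sqrt T).$$
So some fixed reward sequence has regret $\Omega(\sqrt T)$.

**(b)** Call items $1,\dots,k-1$ the *core*, and label items $k$ and $k+1$ by $+$ and $-$. The two *good* menus consist of the core and one of these two items. All other menus are *bad*. Put
$$\delta=\frac1{16H},\qquad\epsilon=\frac{\min\{L,1\}\,\delta}4,\qquad m=\lfloor H/2\rfloor.$$

*Scores.* Attach independent uniform signs $\sigma_w$ to the points $w\in(\delta\mathbb Z)^n$, and interpolate multilinearly:
$$S(v)=\sum_w\sigma_w\varphi_w(v),\qquad\varphi_w(v)=\prod_i\big(1-|v(i)-w(i)|/\delta\big)^+.$$
Then $|S|\le1$, and $S$ is $(2/\delta)$-Lipschitz in $\ell_1$. Set $f_\pm=(1-\epsilon)/(1\pm\epsilon S)$, and give every other item score $1-\epsilon$. These scores are $L$-Lipschitz and lie in $[\lambda,1]$ for large $T$. Each item on a menu is chosen with probability between $(1-2\epsilon)/k$ and $(1+3\epsilon)/k$.

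Let $x$ put mass $1/k$ on each core item and $1/(2k)$ on each of $+$ and $-$. By Lemma 1(a), $x\in\mathrm{EIRD}(f)$.

*Rewards.* Call round $t$ *fresh* if $\|v_t-v_\tau\|_\infty\ge2\delta$ for all $\tau<t$. Let $w_t$ be a nearest grid point to $v_t$, so that $\varphi_{w_t}(v_t)\ge2^{-n}$. Put $\chi_t=\sigma_{w_t}/2$ in fresh rounds and $\chi_t=0$ otherwise.

The loss $1-r_t(i)$ is $0$ on the core and $1$ on items $i>k+1$. On the two remaining items it is
$$\ell_\pm=(1\mp\chi_t)\,\frac{k\pm(k-1)\epsilon S(v_t)}{2k}\in[0,1].$$
Note that $\ell_++\ell_-=1-\frac{k-1}k\epsilon\chi_tS(v_t)$.

*One-step regret.* Given the signs, the expected losses are as follows.

- A good menu yields its item $\pm$ with probability $1/(k\pm(k-1)\epsilon S(v_t))$. Its loss is $(1\mp\chi_t)/(2k)$.
- A bad menu contains an item $i>k+1$, or both $+$ and $-$. Its loss is at least $(1-3\epsilon)/k\ge3/(4k)$.
- The benchmark $x$ has loss $(\ell_++\ell_-)/(2k)$.

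In a fresh round, $\sigma_{w_t}$ has entered no earlier score or reward. It is therefore uniform given the history, $K_t$ and the other signs. So $\chi_t$ has conditional mean $0$, and $\chi_tS(v_t)$ has conditional mean at least $2^{-n-1}$.

Let $N_{\rm bad}$ and $N_{\rm fresh}$ count the bad and the fresh rounds, and put $\theta=\epsilon/(k2^{n+3})$. The regret against $x$, averaged over the signs, is at least
$$\frac{\mathsf EN_{\rm bad}}{4k}+\theta\,\mathsf EN_{\rm fresh}.\tag{12}$$

*Good menus lead to fresh rounds.* Let $t>m$ and $1\le j\le m$, and let the point $y$ be known before round $t-j$. We claim that
$$\mathsf P\big(\|v_t-y\|_\infty<2\delta,\ K_{t-j},\dots,K_{t-1}\text{ all good}\big)\le2\min\{1/k,\ (1+j/k)^{-k/5}\}.\tag{13}$$

Merge $+$ and $-$ into one symbol, so that good menus yield $k$ symbols. Given the past, any string of $j$ symbols arises from good menus with probability at most $((1+3\epsilon)/k)^j\le2k^{-j}$. At the cost of a factor $2$, we may therefore take the symbols to be independent and uniform.

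By (1), each of these $j$ choices enters $v_t$ with weight at least $\gamma^m/H\ge1/(2H)$. The last enters with weight at least $1/H=16\delta$. The event in (13) requires every merged coordinate of $v_t$ to be at distance less than $4\delta$ from that of $y$. Given the other symbols, at most one value of the last symbol achieves this. This gives the bound $1/k$.

For the other bound, form $\lfloor k/2\rfloor$ disjoint pairs of symbols, and condition on which pair, if any, contains each choice. Up to fixed shifts, the coordinate differences within the pairs are independent sums of random signs with coefficients at least $1/(2H)$. Each must fall in a given open interval of length $16\delta=1/H$.

Erdős [14] showed that a sum of $N$ random signs with coefficients at least $a$ falls in an open interval of length $2a$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}$. This is at most $(N+1)^{-1/2}$. Here each pair has $N\sim\mathrm{Bin}(j,2/k)$, and
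$$\mathsf E\frac1{N+1}=\int_0^1\Big(1-\frac{2u}k\Big)^jdu\le\frac{1-e^{-2j/k}}{2j/k}\le\frac1{1+j/k}.$$
Multinomial counts are negatively associated [15]. So the mean of a product of nonnegative decreasing functions of distinct counts is at most the product of the means. With Jensen's inequality, the probability is at most $(1+j/k)^{-\lfloor k/2\rfloor/2}\le(1+j/k)^{-k/5}$. This proves (13).

*Conclusion.* Apply (13) with $y=v_{t-j}$ for each $j\le m$, and with $j=m$ for each older memory vector. Bound the minimum by the geometric mean in the first case. The probability that round $t$ follows $m$ good menus and is not fresh is at most
$$\frac2{\sqrt k}\sum_{j\ge1}\Big(1+\frac jk\Big)^{-k/10}+2T\Big(1+\frac mk\Big)^{-k/5}\le\frac{40}{\sqrt k}+o(1)\le\frac12$$
for large $T$, since $ck>5$ and $k>160^2$.

Each bad menu precedes at most $m$ rounds within distance $m$, so $\mathsf EN_{\rm fresh}\ge(T-m)/2-m\,\mathsf EN_{\rm bad}$. Since $\theta m\le1/(4k)$, the expression (12) is at least $\theta(T-m)/2=\Omega(T/H)$. Some choice of signs attains this average. ∎

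### I. Proof of Theorem 4

Allow only scenarios with $X\in\mathcal D$, so that $x^t\in\mathcal D$ under Algorithm 2. By Lemmas 2–4 there is $R=O((\sqrt T+T/H)\log^2T)$, with $R\ge\sqrt T$, that has the following property. If Algorithm 2 is run from any round $s$ after any possible history, then $\sum_{t\ge s}\rho_t$ and $\sum_{t\ge s}\|\varepsilon_t\|_1$ have conditional means at most $R$. Rounds before $\sqrt T$ add only $O(\sqrt T)$ to these sums. We may assume $R+1\le T$, since otherwise the theorem is trivial.

Each $\|\varepsilon_t\|_1$ is at most $2$. Apply Markov's inequality afresh each time the running sum gains more than $2R$. This gives
$$\mathsf P_s\Big(\sum_{t\ge s}\|\varepsilon_t\|_1>j(2R+2)\Big)\le2^{-j}.$$
Let $\mathrm{dist}(s,t)$ be the $\ell_1$ distance from $\sum_{\tau=s}^te_{I_\tau}$ to $(t-s+1)\mathcal D$. Write $e_{I_\tau}=x^\tau+\varepsilon_\tau+\xi_\tau$, and apply Azuma's inequality to the $\xi_\tau$. For some $G=O(R\log T)$,
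$$\mathsf P_s\big(\max_t\mathrm{dist}(s,t)>G\big)\le T^{-2}.\tag{14}$$

Now let nature choose a scenario together with one of two payoffs. The first payoff is the regret. The second is $T^2\,\mathbb 1\{\mathrm{dist}(1,T)>2G+2\}$. A prior then splits into two conditional priors $\nu_1$ and $\nu_2$.

Run Algorithm 2 for $\nu_1$ until $\mathrm{dist}(1,t)>G$ or the history becomes impossible under $\nu_1$. Then switch to Algorithm 2 for $\nu_2$, playing arbitrarily if the history is impossible under $\nu_2$. If one of the two priors has weight zero, use the other throughout.

Under $\nu_1$, a switch has probability at most $T^{-2}$ by (14), so the expected regret is at most $R+1$. Under $\nu_2$, the distance up to the switch is at most $G+2$. By (14) and the convexity of $\mathcal D$, the remaining rounds add at most $G$, except with probability $T^{-2}$. So the second payoff has mean at most $1$.

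The minimax theorem now gives one policy under which both payoffs have mean at most $R+1$ in every scenario. Its regret is at most $R+1$, and
$$\mathsf P\big(\mathrm{dist}(1,T)>2G+2\big)\le\frac{R+1}{T^2}\le\frac1T.$$
Dividing the distance by $T$ gives the second guarantee. ∎
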